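\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\reals}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Dimension Independent Generalization Bound for Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model trained by stochastic gradient descent (SGD) can generalize well with far more parameters than samples. Chen, Liu and Tong gave one explanation: for an approximately convex loss, the last iterate of ridge-regularized SGD obeys an error bound in which the dimension does not appear. Their proof couples two recursions, one for the norm of the iterate and one for its error. We prove the bound with one polarization identity and one descent step. The shorter argument also gives more: the additive term for non-convexity disappears, and the conditions on the noise and the stepsize are weaker. Like the original proof, ours uses the Hessian bounds along certain line segments. We make this requirement explicit and show that the theorem is false without it. For convex regions we also prove a version that needs no curvature assumption outside the region.
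\end{abstract}

\section{Introduction}

Overparameterized models are routinely fitted by an online method with a small ridge penalty, and they often predict well. Error bounds that grow with the number of parameters cannot account for this. One needs bounds that depend instead on the curvature of the loss and on the position of the true parameter relative to that curvature.

\citet{CLT20} established such a bound for a general, possibly non-convex, loss. They applied it to linear and logistic regression, robust $M$-estimation and two-layer neural networks. The purpose of this paper is to give a short, self-contained proof of their main theorem.

The setup is as follows. A population risk $F(w)=\E_\zeta f(w,\zeta)$ on $\reals^p$ has a global minimizer $w^*$, and the generalization error of a parameter $w$ is
\[
G(w)=F(w)-F(w^*)\geq 0.
\]
As usual, $F$ is twice continuously differentiable and $\E\nabla f(w,\zeta)=\nabla F(w)$. Let $\zeta_0,\zeta_1,\ldots$ be i.i.d.\ samples, independent of the initial point $w_0$. SGD with stepsize $\eta>0$ and ridge parameter $\lambda>0$ is the iteration
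\begin{equation}\label{eq:sgd}
w_{n+1}=w_n-\eta\big(\nabla f(w_n,\zeta_n)+\lambda w_n\big).
\end{equation}
The goal is to bound $G(w_N)$ without using $p$ or $\|w^*\|$, given curvature information only in a region around $w^*$.

\subsection{Main results and paper organization}

Section \ref{sec:bound} states our bound, Theorem \ref{thm:main}. The main result of \citet{CLT20}, their Theorem 2.4, follows by comparing the two statements term by term. It is recovered with its original constants and its whole parameter range in Corollary \ref{cor:CLT}.

Section \ref{sec:region} concerns the region on which the curvature is controlled. The original proof applies the Hessian bounds on line segments that need not lie in this region. We show that this use is a necessary part of the hypotheses, and we give an alternative statement for convex regions.

The entire proof of Theorem \ref{thm:main} is in Appendix \ref{app:main}. It uses Taylor's formula and elementary inequalities, and quotes no other result. Appendix \ref{app:region} proves the statements of Section \ref{sec:region} and is not needed for the main theorem.

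\subsection{Related works}

The closest work is \citet{CLT20}, and we know of no simpler proof of their theorem than their own. Our numbering and comparisons refer to the arXiv text; we have not compared it with the proof printed in the journal version \citep{CLT22}. We keep four of their devices: the spectral splitting of $w^*$, the Hessian averaged along a segment, the comparison of $G$ with the quadratic form of that average, and the use of indicators of the exit time. The arguments differ in the following respects.
\begin{enumerate}[1)]
\item One recursion: Their proof first solves a recursion for $\E\|w_n\|^2$. It then derives a second recursion for $\E G(w_n)$, driven by the first, and estimates the resulting convolution. We follow a single function, which contracts at every step up to an additive constant.
\item One identity: Their proof estimates the cross terms from the two spectral parts of $w^*$ separately, with the help of an auxiliary lemma on indefinite matrices. It also needs an upper bound on $\|\nabla F\|$. Here one exact identity handles the cross terms, and neither tool is needed.
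\item No separate error for non-convexity: We absorb this error into the bias where it first arises, so it is never propagated.
\end{enumerate}

Our descent step is classical. Combining smoothness with a lower bound on the gradient goes back to \citet{Pol63}; for SGD see \citet{KNS16} and \citet{BCN18}. Noise that grows with the optimality gap is treated by \citet{KR20}. \citet{KWD25} use the regularized objective as an energy for Tikhonov-regularized SGD with a globally convex loss. Our Lemma \ref{lem:key} has the form of quasi-strong or strong quasar-convexity \citep{NNG19,HSS20} with an additive error, and gradient inequalities with additive errors appear in \citet{FG21}. These analyses either assume an inequality of this kind or derive it from global convexity. In the present problem it has to be proved from curvature information on one segment, which need not contain the regularized minimizer.

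\section{A Generalization Bound}
\label{sec:bound}

\subsection{Preliminaries: norms and local curvature}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite (PSD) order, and $[a,b]$ for the segment joining $a$ and $b$. A fraction with denominator zero is read as $+\infty$. The next definition and assumption are those of \citet{CLT20}.

\begin{defn}\label{defn:norm}
Let $A$ be PSD. For $z\in\reals^p$, let $z_\lambda$ be its orthogonal projection onto the span of the eigenvectors of $A$ whose eigenvalues exceed $\lambda$, and let $z_\bot=z-z_\lambda$. Set
\[
\|z\|_A^2=z^TAz,\qquad \|z\|_{A,\lambda}^2=\lambda\|z_\lambda\|^2+\|z_\bot\|_A^2.
\]
\end{defn}

\begin{aspt}\label{aspt:hess}
There are a PSD matrix $A$ and a number $\delta\in[0,1/2)$ such that
\begin{equation}\label{eq:hess}
-\delta A\preceq\nabla^2F(w)\preceq A
\end{equation}
at every point $w$ of a neighborhood $\calD$ of $w^*$.
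\end{aspt}

Let $\tau=\min\{n:w_n\notin\calD\}$ be the exit time. Taylor's formula needs the Hessian between points as well as at them, so we record where \eqref{eq:hess} is used.

\begin{aspt}\label{aspt:seg}
Almost surely, for every $n<\tau$,
\begin{enumerate}[1)]
\item both bounds in \eqref{eq:hess} hold on $[w^*,w_n]$;
\item the upper bound in \eqref{eq:hess} holds on $[w_n,w_{n+1}]$.
\end{enumerate}
\end{aspt}

This assumption is implicit in \citet{CLT20}. Step 1 of their proof uses part 1) to bound the averaged Hessian $B_n$, and Step 2 uses part 2) to bound a Taylor remainder. It holds automatically when $\calD=\reals^p$, as in their linear and logistic models. It also holds when $\calD$ is convex and the upper bound is global, as in their $M$-estimation model. By Proposition \ref{prop:counter}, their theorem is false if either part is omitted.

\subsection{Generalization bound for the last iterate}

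\begin{thm}\label{thm:main}
Let Assumptions \ref{aspt:hess} and \ref{aspt:seg} hold and let $w_0\in\calD$. Suppose that, for some $r,c_r\geq0$,
\begin{equation}\label{eq:var}
\E\|\nabla f(w,\zeta)-\nabla F(w)\|^2\leq r^2+c_rr^2G(w),\qquad w\in\calD,
\end{equation}
and that
\begin{equation}\label{eq:step}
\eta\leq\min\Big\{\frac1{4\lambda},\ \frac1{9\|A\|},\ \frac{\lambda}{6c_r\|A\|r^2}\Big\},\qquad 4\delta\|A\|\leq\lambda.
\end{equation}
Then for every $N\geq0$,
\begin{equation}\label{eq:main}
\E[G(w_N)1_{\tau\geq N}]\leq 3\|w^*\|_{A,\lambda}^2+\frac{6\|A\|r^2\eta}{\lambda}
+e^{-\lambda\eta N/4}\,\E\big[G(w_0)+\|A\|\|w_0\|^2\big].
\end{equation}
\end{thm}

The original theorem has stronger hypotheses and a larger right-hand side.

\begin{cor}[Theorem 2.4 of \citealp{CLT20}]\label{cor:CLT}
Let Assumptions \ref{aspt:hess} and \ref{aspt:seg} hold and let $w_0\in\calD$. Suppose that, for some $r,c_r\geq0$,
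\begin{equation}\label{eq:varCLT}
\E\|\nabla f(w,\zeta)-\nabla F(w)\|^2\leq r^2+c_rr^2\min\{G(w),\|w\|^2\},\qquad w\in\calD,
\end{equation}
that $4\delta\|A\|\leq\lambda\leq1$, and that
\begin{equation}\label{eq:stepCLT}
\eta\leq\min\Big\{1,\ \frac{\lambda}{12\|A\|^2+6\lambda^2+6c_rr^2},\ \frac1{12\|A\|},\ \frac{\lambda}{6c_r\|A\|r^2}\Big\}.
\end{equation}
Then, with $C_1=60\|A\|(r^2+\|w^*\|_A^2)+10\|w^*\|_A^2$,
\begin{equation}\label{eq:CLT}
\begin{split}
\E[G(w_N)1_{\tau\geq N}]\leq{}&4\|w^*\|_{A,\lambda}^2+\frac{C_1}{\lambda}(\eta+\delta)\\
&+e^{-\lambda\eta N/4}\,\E\big[G(w_0)+4N\|A\|\|w_0\|^2\big].
\end{split}
\end{equation}
\end{cor}

\subsection{SGD configuration for a prescribed error}

Requiring each term of \eqref{eq:main} to be at most $\epsilon$ gives a tuning rule.

\begin{cor}\label{cor:tune}
In the setting of Theorem \ref{thm:main}, let $\epsilon>0$ and suppose that
\[
3\|w^*\|_{A,\lambda}^2\leq\epsilon,\qquad
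\eta\leq\frac{\lambda\epsilon}{6\|A\|r^2},\qquad
N\geq\frac{4}{\lambda\eta}\log\frac{\E[G(w_0)+\|A\|\|w_0\|^2]}{\epsilon}.
\]
Then $\E[G(w_N)1_{\tau\geq N}]\leq3\epsilon$.
\end{cor}

Corollary 2.6 of \citet{CLT20} also asks that $\delta\leq\lambda\epsilon/C_1$. Here the standing condition $4\delta\|A\|\leq\lambda$ is enough.

\subsection{Interpretation of the proof in linear models}

In linear regression with covariance $A$, we have $G(w)=\frac12\|w-w^*\|_A^2$. The iteration \eqref{eq:sgd} is then plain SGD for the strongly convex function $G(w)+\frac\lambda2\|w\|^2$. At the projection $u=w^*_\lambda$, this function equals $\frac12\|w^*\|_{A,\lambda}^2$. So the bias in \eqref{eq:main} is, up to a constant, the regularized error of one comparison point.

For a general loss, $u$ may lie outside $\calD$, and then $F(u)$ is not controlled. We therefore fix $w$, let $B$ be the average of $\nabla^2F$ over $[w^*,w]$, and consider the quadratic
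\[
y\mapsto\tfrac12(y-w^*)^TB(y-w^*)+\tfrac\lambda2\|y\|^2.
\]
It is strongly convex on all of $\reals^p$, it has the same gradient at $w$ as the regularized risk, and its value at $u$ is at most $\frac12\|w^*\|_{A,\lambda}^2$. Expanding it around $w$ and evaluating at $u$ gives the identity \eqref{eq:polar} on which the proof rests.

In the proof, the weight $\lambda$ is replaced by $\min\{\lambda,2\|A\|\}$. This serves only to keep the factors $\|A\|$ in \eqref{eq:main} when the penalty dominates the whole spectrum.

\section{The Role of the Local Region}
\label{sec:region}

Assumption \ref{aspt:hess} says nothing about the shape of $\calD$ or about the curvature outside it. Moreover, the event $\{\tau\geq N\}$ allows $w_N\notin\calD$. Each of these points matters.

\begin{prop}\label{prop:counter}
Corollary \ref{cor:CLT} becomes false if either part of Assumption \ref{aspt:seg} is omitted, even when $p=1$ and $\delta=0$.
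\end{prop}

One may prefer to assume nothing about the curvature outside $\calD$, and to count only trajectories that are still in $\calD$ at time $N$. For convex $\calD$ the bound holds in this form too. This covers regions such as the ellipsoid used for two-layer networks in \citet{CLT20}.

\begin{prop}\label{prop:local}
Keep the hypotheses of Corollary \ref{cor:CLT}, but replace Assumption \ref{aspt:seg} by convexity of $\calD$. Then
\[
\E[G(w_N)1_{\tau>N}]\leq4\|w^*\|_{A,\lambda}^2+\frac{10\|A\|r^2\eta}{\lambda}
+e^{-\lambda\eta N/4}\,\E\big[G(w_0)+\|A\|\|w_0\|^2\big].
\]
In particular, \eqref{eq:CLT} holds with $1_{\tau>N}$ in place of $1_{\tau\geq N}$.
\end{prop}

\section{Conclusions and Future Works}

The generalization bound of Chen, Liu and Tong reduces to the standard descent argument once the regularized risk is compared with a quadratic that has the same gradient. The comparison also shows that non-convexity with $4\delta\|A\|\leq\lambda$ affects only the numerical constants.

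Two questions remain. Our proof sees the noise only through its total variance, and it would be useful to have an equally short argument that exploits its alignment with $A$. Also, Lemma \ref{lem:key} is deterministic, so it may help in analyzing schedules in which $\eta$ and $\lambda$ vary with time.

\appendix

\section{Proof of the Main Results in Section \ref{sec:bound}}
\label{app:main}

Throughout the appendices we write
\[
L=\|A\|,\qquad u=w^*_\lambda,\qquad v=w^*_\bot,\qquad
\beta=\|w^*\|_{A,\lambda}^2=\lambda\|u\|^2+\|v\|_A^2 .
\]
The symbol $\E_n$ denotes expectation given $w_0,\zeta_0,\ldots,\zeta_{n-1}$. The gradient noise is $\xi_n=\nabla F(w_n)-\nabla f(w_n,\zeta_n)$, so $\E_n\xi_n=0$.

\subsection{Preliminaries}

\begin{lem}\label{lem:key}
Let $4\delta L\leq\mu\leq\lambda$ and $V(w)=G(w)+\frac\mu2\|w\|^2$. Suppose \eqref{eq:hess} holds on $[w^*,w]$. Then $g=\nabla V(w)$ and $x=w-u$ satisfy
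\begin{enumerate}[1)]
\item $\langle g,x\rangle-\frac38\mu\|x\|^2\geq\frac12V(w)-\frac34\beta$;
\item $\frac23\|g\|^2\geq\mu\big(\frac12V(w)-\frac34\beta\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $e=w-w^*$, $H_s=\nabla^2F(w^*+se)$ and $B=\int_0^1H_s\,ds$, so that $-\delta A\preceq B\preceq A$. Since $\nabla F(w^*)=0$, we have $g=Be+\mu w$. Since $x-e=v$ and $w-x=u$, polarization gives
\begin{equation}\label{eq:polar}
2\langle g,x\rangle=\big(x^TBx+\mu\|x\|^2\big)+\big(e^TBe+\mu\|w\|^2\big)-\big(v^TBv+\mu\|u\|^2\big).
\end{equation}
The first bracket is at least $\frac34\mu\|x\|^2$, and the last is at most $\beta$. For the middle one, Taylor's formula $G(w)=\int_0^1(1-s)\,e^TH_se\,ds$ gives
\begin{align*}
G(w)-e^TBe&=-\int_0^1s\,e^TH_se\,ds\leq\frac\delta2\|e\|_A^2\\
&\leq\delta\big(\|w\|_A^2+\|u\|_A^2+\|v\|_A^2\big)\leq\frac\mu4\|w\|^2+\frac\beta2,
\end{align*}
where we used $u^TAv=0$, $\delta L\leq\mu/4\leq\lambda/4$ and $\delta<1/2$. So the middle bracket is at least $V(w)-\beta/2$, and claim 1) follows. Claim 2) follows from claim 1), because
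\[
\tfrac23\|g\|^2-\mu\big(\langle g,x\rangle-\tfrac38\mu\|x\|^2\big)=\tfrac23\|g-\tfrac34\mu x\|^2\geq0.\qedhere
\]
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\mu=\min\{\lambda,2L\}$ in Lemma \ref{lem:key}; this is allowed because $4\delta L\leq\lambda$ and $\delta<1/2$. Then
\begin{equation}\label{eq:sandwich}
0\leq G(w)\leq V(w)\leq G(w)+L\|w\|^2,
\end{equation}
and $\nabla^2V\preceq3LI$ wherever $\nabla^2F\preceq A$. Put $\nu=\lambda-\mu$. If $\nu>0$, then $\mu=2L$, and $u=0$ since no eigenvalue of $A$ exceeds $\lambda$. As $\eta\nu\leq1/4$, in all cases
\begin{equation}\label{eq:nu}
\nu u=0,\qquad 3L\eta\nu^2\leq\tfrac38\mu\nu.
\end{equation}

Work on the event $\{\tau>n\}$, and let $g=\nabla V(w_n)$ and $x=w_n-u$. By \eqref{eq:nu}, the update is $w_{n+1}=w_n-\eta(g+\nu x-\xi_n)$. Taylor's formula on $[w_n,w_{n+1}]$ yields
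\begin{align*}
\E_nV(w_{n+1})-V(w_n)
&\leq-\eta\langle g,g+\nu x\rangle+\tfrac32L\eta^2\big(2\|g\|^2+2\nu^2\|x\|^2+\E_n\|\xi_n\|^2\big)\\
&\leq-\tfrac23\eta\|g\|^2-\eta\nu\big(\langle g,x\rangle-\tfrac38\mu\|x\|^2\big)+\tfrac32L\eta^2\,\E_n\|\xi_n\|^2\\
&\leq-\eta\lambda\big(\tfrac12V(w_n)-\tfrac34\beta\big)+\tfrac32L\eta^2r^2+\tfrac14\eta\lambda V(w_n).
\end{align*}
The second line uses $3L\eta\leq1/3$ and \eqref{eq:nu}. The third uses both claims of Lemma \ref{lem:key} with $\mu+\nu=\lambda$, and then \eqref{eq:var} with $\eta c_rLr^2\leq\lambda/6$ and $G\leq V$.

With $\rho=\eta\lambda/4\in(0,1)$ and $R=3\beta+6Lr^2\eta/\lambda$, this says that
\[
\E_nV(w_{n+1})\leq(1-\rho)V(w_n)+\rho R\qquad\text{on }\{\tau>n\}.
\]
The event $\{\tau>n\}=\{\tau\geq n+1\}$ is determined by $w_0,\ldots,w_n$ and is contained in $\{\tau\geq n\}$. Since $V\geq0$, the numbers $a_n=\E[V(w_n)1_{\tau\geq n}]$ satisfy $a_{n+1}\leq(1-\rho)a_n+\rho R$. Hence $a_N\leq R+e^{-\rho N}a_0$, and \eqref{eq:sandwich} gives \eqref{eq:main}.
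\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:CLT}]
Condition \eqref{eq:varCLT} implies \eqref{eq:var}. The second entry in \eqref{eq:stepCLT} is at most $1/(6\lambda)$, so \eqref{eq:step} holds as well. For $N\geq1$, each term on the right of \eqref{eq:main} is at most the corresponding term of \eqref{eq:CLT}. For $N=0$, \eqref{eq:CLT} is trivial.
\end{proof}

\section{Proofs of Results on the Local Region in Section \ref{sec:region}}
\label{app:region}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
In both examples $w^*=0$, $A=\lambda=1$, $\delta=c_r=0$ and $\eta=1/18$, so \eqref{eq:stepCLT} holds.

\emph{Omitting part 1).} Let $\calD=(-1,1)\cup(2,4)$. Choose a smooth $F$, positive away from $0$, that equals $w^2/2$ on $(-1,1)$ and $13-3w$ on $(2,4)$. Take $f=F$, $r=0$ and $w_0=3$. Then $w_n=3$ for all $n$, so part 2) holds. The left side of \eqref{eq:CLT} equals $4$, while the right side is $e^{-N/72}(4+36N)$, which tends to $0$.

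\emph{Omitting part 2).} Let $\calD=(-1,1)$, so part 1) holds. For $M>0$, let
\[
F(w)=\tfrac12w^2+M\max\{|w|-1,0\}^3,\qquad f(w,\zeta)=F(w)+\zeta w,
\]
where $\zeta=\pm36$ with equal probabilities. Take $r=36$ and $w_0=0$. Then $|w_1|=2$ and $\tau=1$. For $N=1$, the left side of \eqref{eq:CLT} equals $2+M$, while the right side does not depend on $M$.
\end{proof}

\subsection{Convex regions}

In Proposition \ref{prop:local}, Taylor's bound is available only when the step stays in $\calD$. The bounding expression may be negative on the other outcomes, so we must estimate its positive part. We use the following form of the mean--variance bound of \citet{Sca58}.

\begin{lem}\label{lem:pos}
If $a,c\geq0$, $\E Z=0$ and $\E Z^2\leq4ac$, then $\E\max\{c-a+Z,0\}\leq c$.
\end{lem}

\begin{proof}
If $a+c=0$, then $Z=0$ almost surely. Otherwise, the identity
\[
(Z+2c)^2-4(a+c)(c-a+Z)=(Z-2a)^2
\]
shows that $\max\{c-a+Z,0\}\leq(Z+2c)^2/(4a+4c)$. The right side has mean at most $c$.
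\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
We may assume $L>0$, since otherwise $G$ vanishes on $\calD$. Take $\mu=\lambda$ in Lemma \ref{lem:key}, and put $K=L+\lambda$, $\rho=\eta\lambda/4$ and $U=V+2\eta r^2$. Condition \eqref{eq:stepCLT} gives $\eta K\leq1/4$, $\eta c_rr^2\leq\lambda/6\leq1/6$ and $\eta c_rr^2L\leq\lambda/6$.

Work on $\{\tau>n\}$, and let $g=\nabla V(w_n)$ and $\sigma^2=\E_n\|\xi_n\|^2$. By \eqref{eq:varCLT},
\begin{align}
2\eta\sigma^2&\leq2\eta r^2+\tfrac13V(w_n),\label{eq:n1}\\
\tfrac12K\eta^2(\sigma^2-r^2)&\leq\tfrac1{12}\eta\lambda\big(G(w_n)+\lambda\|w_n\|^2\big)\leq\rho V(w_n).\label{eq:n2}
\end{align}
If also $\tau>n+1$, then $[w_n,w_{n+1}]\subset\calD$, and Taylor's formula gives
\[
U(w_{n+1})\leq U(w_n)-\tfrac78\eta\|g\|^2+Z+\tfrac12K\eta^2\|\xi_n\|^2,\qquad
Z=\eta(1-K\eta)\langle g,\xi_n\rangle.
\]
Since $\frac78\geq\frac23+\frac18$, claim 2) of Lemma \ref{lem:key} shows that $U(w_n)-\frac78\eta\|g\|^2\leq c-a$, where
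\[
c=(1-2\rho)V(w_n)+3\rho\beta+2\eta r^2,\qquad a=\tfrac18\eta\|g\|^2.
\]
We have $\E_nZ=0$ and, by \eqref{eq:n1}, $\E_nZ^2\leq4a\cdot2\eta\sigma^2\leq4ac$. Lemma \ref{lem:pos} and \eqref{eq:n2} now give
\[
\E_n[U(w_{n+1})1_{\tau>n+1}]\leq c+\tfrac12K\eta^2\sigma^2\leq(1-\rho)U(w_n)+\rho R',
\]
with $R'=3\beta+2\eta r^2+2K\eta r^2/\lambda$. Iterating as before and using $R'\geq2\eta r^2$,
\begin{equation}\label{eq:localV}
\begin{split}
\E[V(w_N)1_{\tau>N}]&\leq R'+(1-\rho)^N\big(\E U(w_0)-R'\big)\\
&\leq R'+e^{-\rho N}\E V(w_0).
\end{split}
\end{equation}

Finally, let $\theta=\min\{1,2L/\lambda\}$. We claim that $G\leq\theta V+\beta$ on $\calD$. This is clear if $\theta=1$. Otherwise $\beta=\|w^*\|_A^2$, and
\[
G(w)\leq\tfrac12\|w-w^*\|_A^2\leq L\|w\|^2+\beta\leq\theta V(w)+\beta.
\]
Since $\theta\lambda\leq2L$ and $\theta K\leq3L$, we also have
\[
\theta R'\leq3\beta+\frac{10Lr^2\eta}{\lambda},\qquad \theta V(w_0)\leq G(w_0)+L\|w_0\|^2.
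\]
Multiplying \eqref{eq:localV} by $\theta$ and adding $\beta$ proves the bound. The comparison with \eqref{eq:CLT} is the same as in the proof of Corollary \ref{cor:CLT}.
\end{proof}

\end{document}
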